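\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Strongly Convex Models Match Every Lipschitz Reconstruction Network within a Factor $1+\varepsilon$ for Linear Inverse Problems in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned reconstruction is often seen as giving up the guarantees of convex optimization in exchange for accuracy. We show that stable methods need not make this exchange. Let $y=Ax+\sigma z$, where $A$ is any matrix and $z$ is white Gaussian noise. For every $L$-Lipschitz reconstruction map and every $\varepsilon>0$, there is a regularizer $\phi$ with two properties. The energy $\frac12\|Au-y\|^2+\phi(u)$ is strongly convex with modulus $\varepsilon/((1+\varepsilon)L^2)$, and its minimizer has at most $1+\varepsilon$ times the mean squared error of the map at every image $x$. These constants do not depend on the dimension or on the rank or conditioning of $A$. The minimizer also inherits an error bound under deterministic perturbations of the data, and the three constants in this statement are jointly optimal. The result extends to discontinuous methods whose error grows at most linearly under perturbations. It also covers perturbations chosen after seeing the noise, if the noise level is lowered by a constant factor. The regularizer depends on $A$, $\sigma$ and the method. It is generally nonconvex on its own, and we do not claim that it is cheap to evaluate.
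\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{eblurring}, interpolation and many other low-level vision tasks ask for an image $x$ given noisy linear measurements $y$. The classical solution minimizes an energy. Current solutions insert trained networks into the iterations, as in plug-and-play methods~\cite{pnp} and unrolling~\cite{monga}, or dispense with the energy altogether.

The Generative, Discriminative and Corrective (GDC) framework of Liu \emph{et al.}~\cite{gdc} makes the resulting tension explicit. A \emph{fully-defined model} has an explicit energy, so every learned proposal can be checked against it. A \emph{partially-defined model} has only a data term, and its modules are stabilized by normalizing their Lipschitz constants. Liu \emph{et al.} therefore distinguish two goals: minimizing an energy exactly, and recovering the image well. This raises the question we study. \emph{Can a stable learned method reach an accuracy that no well-conditioned convex energy reaches?}

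Three obstacles stand in the way of an answer. First, a network is rarely the solution map of an energy, because its Jacobian lacks the necessary symmetry~\cite{red}. One must find a different map with comparable error. Second, the natural replacement is a posterior mean. It does minimize an energy~\cite{grib,gribmach}, but the curvature of that energy can be arbitrarily small, even when a stable method is nearly as accurate. Third, $A$ is usually singular or ill-conditioned. Bounds on the measurement error then say little about the image error.

\subsection{Our Contributions}

We show that the answer is no, up to a factor $1+\varepsilon$, for a known linear operator and white Gaussian noise of known level.

\begin{itemize}
\item We match every $L$-Lipschitz method, at all images simultaneously, by one strongly convex model with the ordinary least-squares data term. The curvature depends only on $L$ and $\varepsilon$ (Theorem~\ref{thm:main}).
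\item We derive this from a statement with no loss. For the exponential moment of the squared error, every measurable method is dominated by a strongly convex model (Proposition~\ref{prop:complete}).
\item We show that the constants for accuracy, deterministic perturbations and curvature are jointly optimal, and that the regularizer itself cannot be required to be convex (Proposition~\ref{prop:sharp}).
\item We show that the objective check of~\cite{gdc}, with a constant step parameter, converges linearly on this model for arbitrary learned proposals (Proposition~\ref{prop:pcm}). For local operators and local Lipschitz networks on quantized images, the regularizer can be made local at a small additive cost per pixel (Proposition~\ref{prop:local}).
\end{itemize}

\section{Related Works}

\subsection{Classical Optimization Methods}

The closest results are due to Gribonval~\cite{grib} and Gribonval and Machart~\cite{gribmach}, who write posterior means in Gaussian noise as penalized least-squares estimators. Together with classical complete class theorems~\cite{wald,brown}, this explains why penalized least squares can be accurate. It gives no curvature bound in terms of a competing method. For example, under the uniform prior on $\{-D,D\}$ with $A=1$, the posterior mean has slope $D^2/\sigma^2$ at the origin. Yet a $2$-Lipschitz estimator has vanishing error as $D\to\infty$.

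Nonconvex regularizers that keep the whole energy convex are designed in~\cite{selesnick} and learned in~\cite{wcrr}. Our models belong to this class. Optimal regularizers for other criteria are studied in~\cite{traon,leong}. Barriers for convex penalties under random designs are proved in~\cite{celentano,tan}. They do not apply here, since our penalty is nonconvex and depends on $A$.

\subsection{Learning-based Methods}

Instabilities of learned reconstruction, and the trade-off between accuracy and stability, are analyzed in~\cite{antun,kernel}. Networks with normalized layers were recently shown to approximate every vector-valued nonexpansive map on compact sets~\cite{goujon,murari}. The class of all Lipschitz maps is therefore the natural one to compete with.

\subsection{Combining Learned Modules with Numerical Iterations}

Convergence is usually obtained by constraining the module to be Lipschitz~\cite{ryu,gdc}, a resolvent~\cite{pesquet}, or a proximal map~\cite{hurault,pritchard}. Pesquet \emph{et al.}~\cite{pesquet} motivate monotone operators as a more flexible class than subdifferentials. These convergence results do not compare the attainable error with that of the best convex energy.

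Our proof uses several established tools. The exponential-quadratic loss comes from risk-sensitive control~\cite{jacobson,whittle}, where its link with bounded gain is classical for linear Gaussian systems~\cite{glover}. We also use Wald's least favorable priors~\cite{wald}, a Gaussian moment inequality~\cite{aida,bg}, and randomized smoothing~\cite{cohen}. The step that connects them is that Bayes rules for this loss minimize energies whose curvature is bounded below independently of the prior and of $A$.

\section{The Proposed Convexification Framework}

\subsection{Convex Models and Stable Methods}

Fix $A\in\R^{m\times n}$ and $\sigma>0$, and let $z\sim N(0,I_m)$. Vector norms are Euclidean, and $\|A\|$ is the operator norm. A \emph{method} is a measurable map $F:\R^m\to\R^n$. Its risk at $x\in\R^n$ is
\[
R(F,x)=\E\|F(Ax+\sigma z)-x\|^2 .
\]

\textbf{Convex models:} For a proper lower semicontinuous $\phi:\R^n\to(-\infty,\infty]$, consider the fully-defined model
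\begin{equation}\label{eq:model}
\min_u\ \Psi(u;y):=\tfrac12\|Au-y\|^2+\phi(u).
\end{equation}
We say that it has \emph{curvature} $\alpha>0$ if $\Psi(\cdot\,;y)-\frac\alpha2\|\cdot\|^2$ is convex. This property does not depend on $y$. It is equivalent to
\begin{equation}\label{eq:phi}
\phi(u)=\alpha h(u)+\tfrac\alpha2\|u\|^2-\tfrac12\|Au\|^2
\end{equation}
with $h$ proper, lower semicontinuous and convex. Completing the square shows that the unique minimizer is
\begin{equation}\label{eq:prox}
\hat u(y)=\prox_h(A^\top y/\alpha),
\end{equation}
where $\prox_h(q)=\arg\min_u h(u)+\frac12\|u-q\|^2$. Let $\C_\alpha$ be the set of these solution maps. Each is $(\|A\|/\alpha)$-Lipschitz.

\textbf{Stable methods:} Methods with acceptance tests or nonconvex priors can be discontinuous. To include them, fix $L>0$ and define
\begin{align}
r_x(y)&=\sup_{d\in\R^m}\big\{\|F(y+d)-x\|-L\|d\|\big\},\label{eq:r}\\
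S_{L,\sigma}(F,x)&=\E\, r_x(Ax+\sigma z)^2\in[0,\infty].\notag
\end{align}
Thus $r_x(y)$ is the least $r$ for which $\|F(y+d)-x\|\le r+L\|d\|$ holds for all $d$. We call $S_{L,\sigma}$ the \emph{stable risk}. If $F$ is $L$-Lipschitz, the supremum is attained at $d=0$, and $S_{L,\sigma}(F,x)=R(F,x)$.

\subsection{Main Result}

\begin{thm}[Convexification of Stable Methods]\label{thm:main}
Let $F$ be any method, $L>0$, $\theta\in(0,1)$, and $\alpha=\theta/L^2$.

\textup{(1)} There is $\hat u\in\C_\alpha$ such that, for all $x\in\R^n$ and all deterministic $d\in\R^m$,
\begin{equation}\label{eq:main}
\E\|\hat u(Ax+\sigma z+d)-x\|^2\le\frac{S_{L,\sigma}(F,x)}{1-\theta}+\frac{L^2}{\theta}\|d\|^2 .
\end{equation}

\textup{(2)} For every $s\in[0,1)$ there is $\hat u_s\in\C_\alpha$ such that, for all $x\in\R^n$,
\begin{multline}\label{eq:adv}
\E\sup_d\Big\{\|\hat u_s(Ax+s\sigma z+d)-x\|^2-\frac{L^2\|d\|^2}{\theta(1-s^2)}\Big\}\\
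\le\frac{S_{L,\sigma}(F,x)}{1-\theta}.
\end{multline}
\end{thm}

The theorem and all propositions are proved in the Appendix. Three choices of parameters show what the theorem says.

\textbf{Accuracy:} Let $F$ be $L$-Lipschitz, $d=0$ and $\theta=\varepsilon/(1+\varepsilon)$. Then
\[
R(\hat u,x)\le(1+\varepsilon)R(F,x)\quad\text{for every }x\in\R^n .
\]
There is no additive term. The same comparison therefore holds on average over every image distribution and in the worst case over every image class.

\textbf{Model error:} Suppose also that $R(F,x)\le r^2$ on a class of images, and that $d$ is deterministic with $\|d\|\le\delta$, where $r,\delta>0$. The Lipschitz constant certifies a root mean squared error of $r+L\delta$ for $F$. With $\theta=L\delta/(r+L\delta)$, Eq.~\eqref{eq:main} gives exactly the same bound for $\hat u$.

\textbf{Adversarial perturbations:} Take $\theta=s^2=\frac12$ in Eq.~\eqref{eq:adv}. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$,
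\[
S_{2L,\,\sigma/\sqrt2}(\hat u_s,x)\le 2\,S_{L,\sigma}(F,x)\quad\text{for every }x .
\]
Thus strongly convex models attain the accuracy--stability trade-off of arbitrary methods, up to universal factors in the error, the stability constant and the noise level.

\subsection{Construction of the Regularizer}

Define the \emph{entropic risk}
\[
\mathcal E_\alpha(F,x)=\frac{2\sigma^2}{\alpha}\log\E\exp\Big(\frac{\alpha\|F(Ax+\sigma z)-x\|^2}{2\sigma^2}\Big).
\]
It is at least $R(F,x)$ by Jensen's inequality. The theorem rests on the next two statements.

\begin{prop}[Domination without Loss]\label{prop:complete}
For every method $F$ and every $\alpha>0$, there is $\hat u\in\C_\alpha$ with $\mathcal E_\alpha(\hat u,x)\le\mathcal E_\alpha(F,x)$ for all $x\in\R^n$.

If the inequality is required only at $x_1,\dots,x_N$, one can take
\begin{multline}\label{eq:explicit}
\phi(u)=\min_{q}\sum_{i}q_i\Big[\sigma^2\log\frac{q_i}{\pi_i}+\frac12\|A(x_i-u)\|^2\\
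-\frac\alpha2\|x_i-u\|^2\Big]
\end{multline}
for suitable weights $\pi_i\ge0$. The minimum is over probability vectors $q$ with $\sum_iq_ix_i=u$, and is $+\infty$ if there are none.
\end{prop}

\begin{prop}[Stability Controls the Entropic Risk]\label{prop:conc}
For every method $F$, every $L>0$, $\theta\in(0,1)$ and $x\in\R^n$,
\[
\mathcal E_{\theta/L^2}(F,x)\le S_{L,\sigma}(F,x)/(1-\theta).
\]
\end{prop}

The weights in Eq.~\eqref{eq:explicit} come from a concave maximization over a simplex. The method enters this problem only through the $N$ numbers $\mathcal E_\alpha(F,x_i)$, so its architecture plays no role.

\section{Optimality of the Constants}

Scalar examples suffice to show that Theorem~\ref{thm:main}(1) cannot be improved.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $m=n=1$, $\sigma=1$ and $\theta\in(0,1)$.

\textup{(1)} Let $A=\theta$ and $F(y)=y$, so that $L=1$. If a method $G$ satisfies
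\[
\E|G(Ax+z+d)-x|^2\le K\,R(F,x)+\Lambda d^2
\]
for all $x,d$, then $K(1-\theta)^2+\Lambda\theta^2\ge1$. If moreover $K=1/(1-\theta)$, $\Lambda=1/\theta$ and $G\in\C_\alpha$, then $\alpha\le\theta$.

\textup{(2)} Let $A=\theta/3$ and $F(y)=y$. If $G\in\C_\theta$ and $R(G,\cdot)\le K\,R(F,\cdot)$, then $K\ge1+4\theta/27$.

\textup{(3)} Let $A=1$. For all $L>1$ and $K<\infty$, there is an $L$-Lipschitz $F$ such that no $G\in\C_1$ satisfies $R(G,\cdot)\le K\,R(F,\cdot)$.
\end{prop}

The constants of Theorem~\ref{thm:main}(1) give equality in part~(1). Hence none of $1/(1-\theta)$, $L^2/\theta$ and $\theta/L^2$ can be improved while the other two are kept. By part~(2), even without perturbations, a factor $1+\varepsilon$ with small $\varepsilon$ can force the curvature down to order $\varepsilon/L^2$. By part~(3), no finite factor is possible at curvature $\theta/L^2$ with $\theta>1$. Part~(3) also rules out requiring $\phi$ to be convex, since a convex $\phi$ gives curvature $1$ when $A=1$.

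\section{Control Mechanism and Convergence}

\subsection{Linear Convergence with Arbitrary Proposals}

We use the objective check of~\cite[Alg.~1]{gdc}, but keep its parameter $\gamma$ constant. Write $f(u)=\frac12\|Au-y\|^2$. At step $t$, arbitrary modules propose a point $c^t$. Set $v^t=c^t$ if $\Psi(c^t;y)\le\Psi(u^t;y)$, and $v^t=u^t$ otherwise. Then apply the corrective step
\begin{equation}\label{eq:step}
u^{t+1}=\arg\min_u\ \phi(u)+\tfrac\gamma2\|u-v^t+\gamma^{-1}\nabla f(v^t)\|^2 .
\end{equation}

\begin{prop}[Convergence to the Matching Reconstruction]\label{prop:pcm}
Let Eq.~\eqref{eq:model} have curvature $\alpha$, and let $\gamma>0$ satisfy $\gamma\ge\|A\|^2$. Then Eq.~\eqref{eq:step} has a unique solution, and for all proposals and all $t\ge0$,
\[
\|u^{t+1}-\hat u(y)\|^2\le\frac\gamma\alpha\Big(1+\frac\alpha\gamma\Big)^{-t}\|v^0-\hat u(y)\|^2 .
\]
\end{prop}

The estimate is a standard one~\cite{nesterov}. Theorem~\ref{thm:main} supplies a model for which its limit is as accurate as a given network, up to $1+\varepsilon$. With $\gamma=\|A\|^2$, the condition number is $\gamma/\alpha=(1+1/\varepsilon)L^2\|A\|^2$, even when $A$ has a large kernel.

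\subsection{Highlights and Discussions}

The two goals distinguished in~\cite{gdc} are thus compatible. Whatever a Lipschitz learner recovers, an exact optimizer of a suitable fully-defined model recovers almost as well. Conversely, every strongly convex model is a Lipschitz method. By Eq.~\eqref{eq:prox}, the matching reconstruction is one back-projection followed by one convex proximal map.

The result has three main restrictions.
\begin{itemize}
\item The regularizer is fitted to $A$ and $\sigma$, as a network trained for one task is. It is not a single prior for all tasks, and nonlinear problems such as blind deblurring are not covered.
\item Proposition~\ref{prop:pcm} counts proximal steps. It does not bound the cost of a step.
\item Theorem~\ref{thm:main}(2) needs $s<1$. Against noise-dependent perturbations at the full noise level, we claim only the Lipschitz constant $L^2\|A\|/\theta$.
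\end{itemize}

\section{Applications}

\subsection{Partially-Defined Models with Contractive Modules}

Let the composition $\mathcal N$ of the learned steps be $\delta$-Lipschitz with $\delta<1$. For a constant $\gamma>0$, consider
\[
u^{t+1}=\arg\min_u\ f(u)+\tfrac\gamma2\|u-\mathcal N(u^t)\|^2 .
\]
This iteration is a contraction. Its limit $u=F(y)$ solves $A^\top(y-Au)=\gamma(u-\mathcal N(u))$. The right-hand side is strongly monotone with modulus $\lambda=\gamma(1-\delta)$, but need not be a gradient. Subtracting the equations for two inputs and pairing with $\Delta u$ gives
\[
\lambda\|\Delta u\|^2\le\langle A\Delta u,\Delta y\rangle-\|A\Delta u\|^2\le\tfrac14\|\Delta y\|^2 .
\]
So $F$ is Lipschitz with $L^2=1/(4\lambda)$. Take $\theta=1/4$ in Theorem~\ref{thm:main}. For every $A$, there is then a fully-defined model with the \emph{same} modulus $\lambda$ whose risk is at most $\frac43R(F,x)$ at every image.

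\subsection{Convolutional Networks}

Let images and measurements be indexed by a square grid of $n$ pixels, with the maximum distance. Say that a map has \emph{radius} $\rho$, a positive integer, if its $i$th output depends only on inputs within distance $\rho$ of $i$. Let $b\ge4\rho$ divide the side of the grid, and let $\mathcal Q\subset[0,1]$ be a finite set of gray levels.

\begin{prop}[Local Regularizers]\label{prop:local}
Let $A$ and $F$ have radius $\rho$, let $F$ be $L$-Lipschitz, and let $\theta\in(0,1)$. There is a model of curvature $\theta/L^2$ whose function $h$ in Eq.~\eqref{eq:phi} is a sum of functions of disjoint $b\times b$ tiles, such that for all $x\in\mathcal Q^n$,
\[
\frac{R(\hat u,x)}n\le\frac{R(F,x)}{(1-\theta)n}+\frac\rho b\Big(\frac8{1-\theta}+\frac{12L^2\|A\|^2}{\theta}\Big).
\]
Each tile is specified by $|\mathcal Q|^{b^2}$ weights through Eq.~\eqref{eq:explicit}.
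\end{prop}

The reconstruction therefore splits into $n/b^2$ convex problems whose size does not depend on $n$. That size is exponential in $b^2$.

\subsection{Nonconvex Priors}

Let $\mathcal K\subset\R^n$ be closed with at least two points, and suppose that $\|x-x'\|\le\kappa\|A(x-x')\|$ on $\mathcal K$. Let $F(y)$ be a measurable choice of minimizer of $\|Au-y\|$ over $\mathcal K$. This method is generally discontinuous. For $x\in\mathcal K$, put
\[
W_x=\sup_{x'\in\mathcal K\setminus\{x\}}\frac{\langle z,A(x'-x)\rangle_+}{\|A(x'-x)\|}.
\]
The error $v=F(Ax+\sigma z+d)-x$ satisfies $\|Av\|^2\le2\langle\sigma z+d,Av\rangle$. Hence $\|v\|\le2\kappa(\sigma W_x+\|d\|)$. Theorem~\ref{thm:main} with $L=2\kappa$ and $\theta=\frac12$ gives a model of curvature $1/(8\kappa^2)$ with
\[
\E\|\hat u(Ax+\sigma z+d)-x\|^2\le8\kappa^2\big(\sigma^2\E W_x^2+\|d\|^2\big)
\]
for all $x\in\mathcal K$ and all deterministic $d$. This is the usual guarantee for exhaustive search over $\mathcal K$, obtained from a strongly convex energy.

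\section{Conclusions}

For linear inverse problems in Gaussian noise, the accuracy of an $L$-Lipschitz method can be reproduced within $1+\varepsilon$ by an energy of curvature of order $\varepsilon/L^2$, and this order is optimal. We leave three questions open. Is a finite factor possible at curvature exactly $1/L^2$ for every $A$? Does a bound like Eq.~\eqref{eq:adv} hold at the full noise level with a stability constant of order $L$? When does an efficient network admit a matching regularizer that can be evaluated efficiently?

\appendix

We use Moreau's characterization~\cite{moreau}: a map $P:\R^n\to\R^n$ equals $\prox_h$ for some proper lower semicontinuous convex $h$ if and only if $P$ is nonexpansive and is the gradient of a convex function. Let $\mathcal P$ be the set of these maps. It has two closure properties.
\begin{itemize}
\item It is closed under locally uniform limits. Indeed, the convex potentials $q\mapsto\int_0^1\langle P(tq),q\rangle\,dt$ then converge locally uniformly together with their gradients.
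\item If $P\in\mathcal P$ and $\zeta$ is a Gaussian vector, then $q\mapsto\E P(q+\zeta)$ lies in $\mathcal P$. Indeed, the potential has at most quadratic growth, so it can be averaged and differentiated under the expectation.
\end{itemize}

\subsection{Proof for Proposition~\ref{prop:complete}}

Write
\[
M(G,x)=\E\exp\big(\alpha\|G(Ax+\sigma z)-x\|^2/(2\sigma^2)\big).
\]
We need $M(\hat u,x)\le M(F,x)$ on the set $X=\{x:M(F,x)<\infty\}$. There is nothing to prove elsewhere, so assume that $X$ is nonempty.

\emph{Step 1: Bayes rules are strongly convex models.} Fix $x_1,\dots,x_N\in X$ and put $M_i=M(F,x_i)\ge1$. For a probability vector $w$, set $\pi_i=w_i/M_i$ and
\begin{align*}
a_i&=\tfrac12\|Ax_i\|^2-\tfrac\alpha2\|x_i\|^2,\\
g_w(p)&=\sigma^2\log\sum_i\pi_i\,e^{(\langle p,x_i\rangle-a_i)/\sigma^2}.
\end{align*}
The function $g_w$ is smooth and convex. Let $\nu_i$ be the density of $N(Ax_i,\sigma^2I)$, and $\nu_0$ that of $N(0,\sigma^2I)$. Expanding the squares gives, for all $y$ and $u$,
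\begin{multline}\label{eq:key}
\sum_i\pi_i\,\nu_i(y)\,e^{\alpha\|u-x_i\|^2/(2\sigma^2)}\\
=\nu_0(y)\exp\Big(\frac{\frac\alpha2\|u\|^2+g_w(A^\top y-\alpha u)}{\sigma^2}\Big).
\end{multline}
The exponent is strongly convex in $u$. Its unique minimizer $u_w(y)$ is characterized by
\begin{equation}\label{eq:foc}
u=\nabla g_w(A^\top y-\alpha u).
\end{equation}
Equivalently, $A^\top y-\alpha u\in\partial g_w^*(u)$, where $g_w^*$ is the convex conjugate. Thus
\[
u_w(y)=\prox_{g_w^*/\alpha}(A^\top y/\alpha),
\]
and $u_w\in\C_\alpha$. The conjugate of a log-sum-exp function is
\[
g_w^*(u)=\min_q\sum_iq_i\big[\sigma^2\log(q_i/\pi_i)+a_i\big],
\]
where $q$ ranges over probability vectors with $\sum_iq_ix_i=u$. Inserting $\alpha h=g_w^*$ in Eq.~\eqref{eq:phi} gives Eq.~\eqref{eq:explicit}.

\emph{Step 2: choice of weights.} Put
\[
c_i(w)=M(u_w,x_i)/M_i,\qquad\Phi(w)=\sum_iw_ic_i(w).
\]
By Eq.~\eqref{eq:foc}, $u_w(y)$ lies in the convex hull of the $x_i$. That equation is continuous in $(w,u)$ on the closed simplex and has a unique solution, so $u_w(y)$ is continuous in $w$. By bounded convergence, each $c_i$ is continuous.

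Since $u_w(y)$ minimizes Eq.~\eqref{eq:key} for each $y$, integration over $y$ gives
\begin{equation}\label{eq:bayes}
\Phi(w)=\min_G\sum_iw_i\,M(G,x_i)/M_i ,
\end{equation}
the minimum being over all methods. Hence $\Phi$ is concave, and the choice $G=F$ shows that $\Phi\le1$.

Let $w^*$ maximize $\Phi$. Fix $i$, let $e_i$ be the $i$th vertex of the simplex, and put $w^t=(1-t)w^*+te_i$ for $t\in(0,1)$. Then
\begin{align*}
\Phi(w^*)\ge\Phi(w^t)&=(1-t)\sum_jw_j^*c_j(w^t)+t\,c_i(w^t)\\
&\ge(1-t)\Phi(w^*)+t\,c_i(w^t),
\end{align*}
where the last step is Eq.~\eqref{eq:bayes} at $w^*$. Thus $c_i(w^t)\le\Phi(w^*)\le1$. Letting $t\to0$ gives $M(u_{w^*},x_i)\le M_i$ for every $i$. This proves the statement for finitely many images.

\emph{Step 3: all images at once.} For $x\in X$, let $\mathcal P_x$ be the set of $P\in\mathcal P$ such that $G(y)=P(A^\top y/\alpha)$ satisfies $M(G,x)\le M(F,x)$. By Fatou's lemma, $\mathcal P_x$ is closed under locally uniform convergence. For $P\in\mathcal P_x$, nonexpansiveness and Jensen's inequality give
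\[
\|P(0)-x\|\le\mathcal E_\alpha(F,x)^{1/2}+\alpha^{-1}\E\|A^\top(Ax+\sigma z)\|.
\]
So $\mathcal P_x$ is compact by the Arzel\`a--Ascoli theorem. By Step~2, every finite subfamily of $\{\mathcal P_x\}_{x\in X}$ has a common element. The whole family therefore has a common element $P$, and $\hat u(y)=P(A^\top y/\alpha)$ is the required map. \hfill$\square$

\subsection{Proof for Proposition~\ref{prop:conc}}

Assume $S_{L,\sigma}(F,x)<\infty$. By Eq.~\eqref{eq:r},
\[
r_x(y)=\sup_{y'}\big\{\|F(y')-x\|-L\|y'-y\|\big\}.
\]
This is a supremum of $L$-Lipschitz functions and is finite somewhere. It is therefore finite everywhere and $L$-Lipschitz. Also $r_x(y)\ge\|F(y)-x\|$. Hence $\eta(z)=r_x(Ax+\sigma z)/(L\sigma)$ is nonnegative and $1$-Lipschitz, and it suffices to prove
\begin{equation}\label{eq:ams}
H(\theta):=\log\E e^{\theta\eta^2/2}\le\frac{\theta\,\E\eta^2}{2(1-\theta)}.
\end{equation}
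This inequality is known~\cite{aida,bg}, and we include its short proof. By monotone convergence we may replace $\eta$ by $\min(\eta,k)$ and assume that it is bounded. The Gaussian logarithmic Sobolev inequality~\cite{gross} states, for bounded Lipschitz $V$, that
\[
\E[Ve^V]-\E e^V\log\E e^V\le\tfrac12\E[\|\nabla V\|^2e^V].
\]
Take $V=\theta\eta^2/2$, so that $\|\nabla V\|^2\le\theta^2\eta^2$. Dividing by $\E e^V$ gives $\theta H'-H\le\theta^2H'$. Therefore $(1-\theta)H(\theta)/\theta$ is nonincreasing on $(0,1)$. Its limit at $0$ is $\E\eta^2/2$, which proves Eq.~\eqref{eq:ams}. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:main}}

Take $\hat u$ from Proposition~\ref{prop:complete}. Fix $x$ and put $V(y)=\alpha\|\hat u(y)-x\|^2/(2\sigma^2)$. Propositions~\ref{prop:complete} and~\ref{prop:conc} give
\begin{equation}\label{eq:ent}
\frac{2\sigma^2}\alpha\log\E e^{V(Ax+\sigma z)}\le\frac{S_{L,\sigma}(F,x)}{1-\theta}.
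\end{equation}
For probability measures $Q$ and $Q_0$, Gibbs' inequality states that $\E_QV\le\log\E_{Q_0}e^V+\mathrm{KL}(Q\|Q_0)$. Applied to two translates of $N(0,\tau^2I)$, it gives
\begin{equation}\label{eq:shift}
\E_\xi V(y+d+\tau\xi)\le\log\E_\xi e^{V(y+\tau\xi)}+\frac{\|d\|^2}{2\tau^2}
\end{equation}
for all $y,d$ and $\tau>0$, where $\xi\sim N(0,I_m)$. Take $y=Ax$ and $\tau=\sigma$, multiply by $2\sigma^2/\alpha$, and use Eq.~\eqref{eq:ent}. This proves part~(1).

For part~(2), let $\tau=\sigma\sqrt{1-s^2}$ and
\[
\hat u_s(y)=\E_\xi\,\hat u(y+\tau\xi).
\]
By the second closure property of $\mathcal P$, we have $\hat u_s\in\C_\alpha$. Jensen's inequality and Eq.~\eqref{eq:shift} give, for all $y$ and $d$,
\[
\|\hat u_s(y+d)-x\|^2-\frac{\|d\|^2}{\alpha(1-s^2)}\le\frac{2\sigma^2}\alpha\log\E_\xi e^{V(y+\tau\xi)} .
\]
The right-hand side does not depend on $d$, so we may take the supremum over $d$. Now put $y=Ax+s\sigma z$ with $z$ independent of $\xi$, and take the expectation over $z$. The logarithm is concave, and $s\sigma z+\tau\xi\sim N(0,\sigma^2I)$. So Eq.~\eqref{eq:ent} gives Eq.~\eqref{eq:adv}. \hfill$\square$

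\subsection{Proof for Proposition~\ref{prop:sharp}}

(1) Here $R(F,x)=(1-\theta)^2x^2+1$. Taking $x=d=0$ shows that $\E G(z)^2<\infty$. Next take $d=-\theta x$, divide by $x^2$, and let $x\to\infty$. This gives $1\le K(1-\theta)^2+\Lambda\theta^2$.

If $G\in\C_\alpha$, then $G$ is $k$-Lipschitz with $k=\theta/\alpha$. Take $d=(t-\theta)x$ with $0<t<1/k$. Since $|G(tx+z)|\le ktx+|G(z)|$ for $x>0$, the same limit gives
\[
(1-kt)^2\le1-\theta+\frac{(t-\theta)^2}\theta=1-2t+\frac{t^2}\theta .
\]
Letting $t\to0$ shows that $k\ge1$, that is, $\alpha\le\theta$.

(2) Put $a=\theta/3$. Let $X\sim N(0,1/(a(1-a)))$ be independent of $z$, and let $Y=aX+z$. Then $\E[X\mid Y]=Y=F(Y)$ and $\E(Y-X)^2=1/a$. Every $G\in\C_\theta$ is $\frac13$-Lipschitz. Comparing two independent copies of $Y$ gives
\[
\E(Y-G(Y))^2\ge\operatorname{Var}(Y-G(Y))\ge\tfrac49\operatorname{Var}Y\ge\tfrac49 .
\]
By orthogonality, $\E(G(Y)-X)^2\ge1/a+4/9$. Hence $K\ge1+4a/9=1+4\theta/27$.

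(3) Let $F(y)$ be the projection of $Ly$ onto $[-D,D]$. At $x=\pm D$, it errs only if $|z|>D(1-1/L)$, and then by at most $2D$. So $R(F,\pm D)\to0$ as $D\to\infty$. Every $G\in\C_1$ is nonexpansive. For $0\le t\le D$, it therefore satisfies
\[
[D-G(D-t)]+[G(-D+t)+D]\ge2t .
\]
The triangle inequality in Gaussian $L^2$ gives
\[
\max\{R(G,D),R(G,-D)\}\ge\E[z^2\mathbf 1_{0\le z\le D}].
\]
The right-hand side tends to $\frac12$, so a large $D$ proves the claim. \hfill$\square$

\subsection{Proof for Proposition~\ref{prop:pcm}}

We drop $y$ from the notation. Up to a constant, the objective in Eq.~\eqref{eq:step} equals
\[
\Psi(u)+\tfrac12\langle u-v^t,(\gamma I-A^\top A)(u-v^t)\rangle .
\]
Since $0\preceq\gamma I-A^\top A\preceq\gamma I$, this objective is strongly convex, and
\[
\Psi(u^{t+1})\le\Psi(u)+\tfrac\gamma2\|u-v^t\|^2\quad\text{for all }u .
\]
Write $\Delta(u)=\Psi(u)-\Psi(\hat u)$. Taking $t=0$ and $u=\hat u$ gives $\Delta(u^1)\le\frac\gamma2\|v^0-\hat u\|^2$. For $t\ge1$, take $u=(1-\beta)v^t+\beta\hat u$ with $\beta=\alpha/(\alpha+\gamma)$. Strong convexity gives
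\[
\Delta(u^{t+1})\le(1-\beta)\Delta(v^t)+\tfrac\beta2\big(\gamma\beta-\alpha(1-\beta)\big)\|v^t-\hat u\|^2 .
\]
The last term is zero, and $\Delta(v^t)\le\Delta(u^t)$ by the objective check. Iterating and using $\frac\alpha2\|u-\hat u\|^2\le\Delta(u)$ completes the proof. \hfill$\square$

\subsection{Proof for Proposition~\ref{prop:local}}

For a tile $B$, let $A_B$ consist of the columns of $A$ indexed by $B$. Let $F^B$ be the restriction of the output of $F$ to $B$, clipped to $[0,1]$. It is $L$-Lipschitz. Apply the finite form of Proposition~\ref{prop:complete} to $A_B$, $F^B$ and the set $\mathcal Q^B$, with $\alpha=\theta/L^2$. As in the proof of Theorem~\ref{thm:main}, we obtain $\hat u_B(y)=\prox_{h_B}(A_B^\top y/\alpha)$ satisfying Eq.~\eqref{eq:main} on $\mathcal Q^B$. Put $h(u)=\sum_Bh_B(u_B)$. Then $\prox_h(A^\top y/\alpha)$ has the blocks $\hat u_B(y)$.

Fix $x\in\mathcal Q^n$. Let $x^{\partial B}$ agree with $x$ on the pixels outside $B$ within distance $2\rho$ of $B$, and vanish elsewhere. There are at most $(b+4\rho)^2-b^2\le12\rho b$ such pixels. Columns of $A$ at distance more than $2\rho$ have disjoint supports, so
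\[
A_B^\top Ax=A_B^\top(A_Bx_B+d_B),\qquad d_B=Ax^{\partial B}.
\]
The vector $d_B$ is deterministic, and $\|d_B\|^2\le12\rho b\|A\|^2$. Eq.~\eqref{eq:main} therefore gives
\[
\E\|\hat u_B(Ax+\sigma z)-x_B\|^2\le\frac{R_B}{1-\theta}+\frac{12\rho bL^2\|A\|^2}\theta,
\]
where $R_B=\E\|F^B(A_Bx_B+\sigma z)-x_B\|^2$.

If a pixel $i\in B$ is at distance more than $2\rho$ from the complement of $B$, then $F_i(A_Bx_B+\sigma z)=F_i(Ax+\sigma z)$. Clipping does not increase its error. At most $8\rho b$ other pixels lie in $B$, and each contributes at most $1$ to $R_B$. There are $n/b^2$ tiles, so $\sum_BR_B\le R(F,x)+8\rho n/b$. Summing the tile bounds proves the claim. \hfill$\square$

\end{document}
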